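\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Prob}{\operatorname{\mathsf{P}}}
\newcommand{\vp}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A convexity lemma in the Wasserstein space over $\R^d$, $d\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\DD$ be the class of lower semicontinuous displacement convex functionals on the Wasserstein space $\PP_p(\R^d)$, $1\le p<\infty$, that are finite at every measure with a bounded density. The entropy is one such functional. It is shown that for $d\ge2$ pointwise convergence of a sequence in $\DD$ to a member of $\DD$ implies $\Gamma$-convergence, and hence convergence of the infima over every compact set. No uniformity along the sequence is assumed. For $d=1$ both implications fail, whatever the limit functional. The proof rests on a hidden linear structure: every member of $\DD$ is also convex along Knothe--Rosenblatt interpolations between compactly supported bounded densities. Compactness cannot be dropped in general: for $d=p=2$, no finite unconstrained infimum is stable.
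\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

Fix a dimension $d\ge1$ and an exponent $p\in[1,\infty)$. Let $\PP$ be the set of probability measures $\mu$ on $\R^d$ with $\|\mu\|:=(\int|x|^p\,d\mu)^{1/p}<\infty$, endowed with the Wasserstein distance $W$ of order $p$. Put
\[
\BB_L:=\{\mu\in\PP\colon \mu\text{ has a density bounded by }L\},\qquad \BB:=\bigcup_{L>0}\BB_L .
\]
If $F$ is a functional on $\PP$ and $X$ is a random vector with law $\mu$, we also write $F(X)$ for $F(\mu)$.

Following McCann \cite{mccann97}, call $F\colon\PP\to(-\infty,\infty]$ \emph{displacement convex} if the function
\begin{equation}\label{eq:dc}
[0,1]\ni t\mapsto F\big((1-t)X+t\nabla\psi(X)\big)
\end{equation}
is convex whenever $X$ has an absolutely continuous law in $\PP$, $\psi$ is a convex function differentiable at $X$ almost surely, and the law of $\nabla\psi(X)$ is in $\PP$. For $p=2$, every geodesically convex functional has this property. The class to be studied is
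\[
\DD:=\{F\colon F\text{ is displacement convex, lower semicontinuous on }\PP,\text{ and finite on }\BB\}.
\]
It contains the entropy $\int\rho\log\rho$, the energies $\int\rho^m$ with $m>1$, and the potential and interaction energies with convex integrands of growth at most $p$; see \cite{mccann97} and \cite[Section~9.3]{ags}. It is closed under sums, and under suprema that remain finite on $\BB$.

Pinelis \cite{pinelis} characterized the convex functions on an interval whose infimum is stable under pointwise convergence. He also pointed to the difficulties in higher dimensions, and in comparing pointwise with variational convergence. We consider these questions in the infinite-dimensional space $\PP$, adapting his definition.

\begin{definition}
A functional $F\in\DD$ is \emph{infimum-stable on} a set $\KK\subseteq\PP$ if
\[
\inf_\KK F_n\to\inf_\KK F
\]
for every sequence $(F_n)$ in $\DD$ that converges to $F$ pointwise on $\PP$.
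\end{definition}

Recall that $F_n$ is said to \emph{$\Gamma$-converge} to $F$ if $\liminf_nF_n(\mu_n)\ge F(\mu)$ whenever $\mu_n\to\mu$ in $\PP$, and each $\mu$ is the limit of some sequence with $\limsup_nF_n(\mu_n)\le F(\mu)$.

\begin{center}***\end{center}

The condition for stability on compact sets turns out not to involve $F$ at all, and it is dimension one that is exceptional.

\begin{theorem}\label{th:main}
For any $F\in\DD$, the following conditions are equivalent:
\begin{enumerate}[(I)]
\item $F$ is infimum-stable on every compact subset of $\PP$;
\item every sequence in $\DD$ that converges to $F$ pointwise also $\Gamma$-converges to $F$;
\item $d\ge2$.
\end{enumerate}
\end{theorem}

All proofs are deferred to Section~\ref{proofs}.

The main implication comes from a stronger statement, in which convergence is tested only on bounded densities and the limit is only assumed to be finite there. It is a counterpart of the finite-dimensional convexity lemma; see \cite[Theorem~10.8]{rocka}, \cite[Theorem~7.17]{rw} and \cite{pollard}.

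\begin{theorem}\label{th:lemma}
Let $d\ge2$ and $F_n\in\DD$. Suppose that $F(\nu):=\lim_nF_n(\nu)$ exists in $\R$ for each $\nu\in\BB$. Then $F_n$ $\Gamma$-converges on the whole of $\PP$ to the functional
\[
\bar F(\mu):=\lim_{r\downarrow0}\,\inf\{F(\nu)\colon\nu\in\BB,\ W(\nu,\mu)<r\},
\]
and $\bar F>-\infty$ on $\PP$.
\end{theorem}

The compact set in (I) need not be convex in any sense. It may be, for instance, the set of all measures on a compact subset of $\R^d$, with or without a cap on the density. The constraint may also be replaced by a penalty.

\begin{corollary}\label{cor:pen}
Let $d\ge2$, and let $F_n\in\DD$ converge pointwise to $F\in\DD$. Let $\Psi\colon\PP\to(-\infty,\infty]$ be lower semicontinuous, with $F+\Psi\not\equiv\infty$ and $\Psi(\mu)\ge c\int|x|^q\,d\mu-C$ for some $q>p$, $c>0$ and $C\in\R$. Then
\[
\inf(F_n+\Psi)\to\min(F+\Psi).
\]
Any sequence $(\mu_n)$ with $(F_n+\Psi)(\mu_n)\le\inf(F_n+\Psi)+o(1)$ is relatively compact, and its limit points minimize $F+\Psi$.
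\end{corollary}

When $p<2$, one may take for $\Psi$ a positive multiple of the squared quadratic Wasserstein distance to a fixed measure with finite second moment. So, in that case, pointwise convergence is enough for the stability of a step of the minimizing movement scheme.

The tool behind these results may be of separate interest. Let $U$ be uniformly distributed on $(0,1)^d$. For an absolutely continuous law $\mu$ and $X\sim\mu$, the \emph{Knothe--Rosenblatt map} $T_\mu\colon(0,1)^d\to\R^d$ is defined recursively \cite{knothe,rosenblatt}. Its $j$th component at $u$ is the $u_j$-quantile of the conditional law of $X_j$, given that $X_1,\dots,X_{j-1}$ equal the previous components. Thus $T_\mu(U)\sim\mu$. For $d\ge2$ the coupling $(T_\mu(U),T_\nu(U))$ is in general not optimal, and its interpolations are not geodesics.

\begin{theorem}\label{th:knothe}
If $F\in\DD$, the measures $\mu,\nu\in\BB$ have compact supports, and $t\in[0,1]$, then
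\[
F\big((1-t)T_\mu(U)+tT_\nu(U)\big)\le(1-t)F(\mu)+tF(\nu).
\]
\end{theorem}

So, in Knothe--Rosenblatt coordinates, $F$ becomes an ordinary convex function on compactly supported bounded densities. These coordinates allow thin parallel slabs of a measure to slide past one another. Rapidly oscillating slides act as a convolution, which gives a bound for $F$ at a smoothed measure. That is where $d\ge2$ is needed: on the line, nothing can slide.

Theorem~\ref{th:lemma} is much easier for \emph{continuous} real-valued geodesically convex functionals and $p=2$. Cavagnari, Savar\'e and Sodini \cite{css} showed that, for $d\ge2$, such functionals are convex along all couplings; see also Parker \cite{parker}. They therefore lift to continuous convex functions on $L^2$, and the uniform boundedness principle makes a pointwise convergent sequence locally equi-Lipschitz. The method of \cite{css} works with atomic measures whose atoms move without colliding, and Lemma~\ref{lem:sep} below adapts this idea to extended pieces of a measure. The reduction to $L^2$ is unavailable for $\DD$. The entropy is infinite at atomic measures, its domain has empty interior, and it is not convex along the coupling $(X,-X)$.

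For convex functions on linear spaces, the gap between pointwise and variational convergence was studied by Salinetti and Wets \cite{sw} and by Borwein and Vanderwerff \cite{bv}. In general the gap is closed by an equi-lower-semicontinuity condition \cite{sw,dsw}, whereas Theorem~\ref{th:lemma} assumes nothing of that kind. In optimal transport, $\Gamma$-convergence has been established for specific families, such as relative entropies with converging reference measures \cite{asz}. It is also a standing hypothesis in the stability theory of gradient flows \cite{evi}. I am not aware of an earlier result that derives it from pointwise convergence for general displacement convex functionals. Two further ingredients are classical. Cutting two measures by parallel hyperplanes into parts of equal mass goes back to Hadwiger and Ohmann \cite{ho}, and the continuity of $T_\mu$ in total variation is due to Bogachev, Kolesnikov and Medvedev \cite{bkm}.

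\begin{center}***\end{center}

On the real line, sequences and nets lead to the same notion of infimum-stability \cite{pinelis}. The following statement shows that Theorem~\ref{th:main} does not extend in general either to nets or to unconstrained minimization.

\begin{proposition}\label{prop:plane}
Let $d=p=2$ and $F\in\DD$.
\begin{enumerate}[(i)]
\item $F$ is infimum-stable on $\PP$ if and only if $\inf_\PP F=-\infty$.
\item There are a net $(F_\iota)$ in $\DD$ converging to $F$ pointwise and a convergent net $(\mu_\iota)$ in $\PP$ such that $F_\iota(\mu_\iota)\to-\infty$.
\end{enumerate}
\end{proposition}

The example behind Proposition~\ref{prop:plane} has no direct analogue for $p=2$ and $d\ge3$. Stability of the unconstrained infimum in that range is not decided here.

\section{Proofs}\label{proofs}

We begin with some standard facts. The space $\PP$ is complete, and each $\BB_L$ is closed in it. Convergence in $\PP$ is equivalent to weak convergence together with uniform integrability of $|x|^p$. The closed ball of radius $R$ about the origin is denoted by $B_R$.

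By McCann's theorem \cite{mccann95}, if $X$ has an absolutely continuous law, then every probability measure is the law of $Y=\nabla\psi(X)$ for some convex $\psi$. The values of such a pair $(X,Y)$ lie in a cyclically monotone set. For two points $(x,y)$, $(x',y')$ of such a set and $t\in[0,1]$,
\begin{equation}\label{eq:expand}
|(1-t)(x-x')+t(y-y')|\ge\max\big((1-t)|x-x'|,\ t|y-y'|\big).
\end{equation}
In particular, if the law of $X$ is in $\BB_L$ and $t<1$, then the density of $(1-t)X+tY$ is at most $L(1-t)^{-d}$.

Write $u_{<j}:=(u_1,\dots,u_{j-1})$. For an absolutely continuous $\mu$ and $X\sim\mu$, let $V_\mu$ be the map with components $\Prob(X_j\le x_j\mid X_{<j}=x_{<j})$. Then $V_\mu(X)$ is uniform, $T_\mu(V_\mu(X))=X$, and $V_\mu(T_\mu(U))=U$ almost surely. Let $\kappa(\mu,\nu)$ denote the law of $(T_\mu(U),T_\nu(U))$.

Call a Borel map $T\colon(0,1)^d\to\R^d$ \emph{triangular} if each $T_j$ depends only on $(u_{<j},u_j)$ and is nondecreasing in $u_j$. Two properties will be used.
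\begin{enumerate}[(T1)]
\item If $T$ is triangular and $\prod_j\partial_jT_j\ge1/L$ almost everywhere, then $T(U)$ has a density bounded by $L$.
\item If $T$ is triangular, each $T_j$ is strictly increasing in $u_j$, and $T(U)$ has an absolutely continuous law $\mu$, then $T=T_\mu$ almost everywhere.
\end{enumerate}
For (T1), apply successively in $u_d,\dots,u_1$ the inequality $\int\varphi(g)g'\le\int\varphi$, valid for nondecreasing $g$ and Borel $\varphi\ge0$. For (T2), note that $u_{<j}\mapsto T_{<j}(u)$ is injective, so that $V_\mu(T(U))=U$ almost surely.

The first lemma extends displacement convexity to motions that are optimal only piece by piece.

\begin{lemma}\label{lem:sep}
Let $F\in\DD$, let $X$ and $Y$ have laws in $\BB$, and put $Z_t:=(1-t)X+tY$. Suppose that, up to a null set, the probability space is partitioned into events $E_0,\dots,E_k$, with $E_0$ possibly empty, such that
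\begin{enumerate}[(a)]
\item $Y=\lambda X$ on $E_0$, for a constant $\lambda>0$;
\item for each $i\ge1$, the values of $(X,Y)$ on $E_i$ form a bounded cyclically monotone set;
\item for some $r>0$ and all $t\in[0,1]$, the sets $Z_t(E_0),\dots,Z_t(E_k)$ are at mutual distances at least $r$.
\end{enumerate}
Then $t\mapsto F(Z_t)$ is finite and convex on $[0,1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:expand}, on each $E_i$ one of $X$, $Y$ is a $2$-Lipschitz function of $Z_t$. Hence the law of $Z_t$ is in $\BB$, and $F(Z_t)$ is finite.

Fix $s\in[0,\frac23]$. For $i\ge1$, the values of $(Z_s,Y)$ on $E_i$ again form a cyclically monotone set. By Rockafellar's construction \cite[Theorem~24.8]{rocka}, this set lies in the graph of $\partial\chi_i$ for a convex function $\chi_i$ on $\R^d$ with $\chi_i(0)=0$ and Lipschitz constant at most $\sup_{E_i}|Y|$. Put
\[
\varphi_i(x):=\frac{\chi_i(x)-|x|^2/2}{1-s}\quad(i\ge1),\qquad
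\varphi_0(x):=\frac{\lambda-1}{1-s+s\lambda}\,\frac{|x|^2}2 .
\]
Then $Y-X=\nabla\varphi_i(Z_s)$ almost surely on $E_i$, for every $i\ge0$.

For $i\ge1$, choose a smooth $\eta_i\colon\R^d\to[0,1]$ that equals $1$ on the $r/8$-neighborhood of $Z_s(E_i)$ and vanishes off its $r/2$-neighborhood. This can be done with $C^2$ norms bounded independently of $s$. Let
\[
\varphi:=\varphi_0+\sum_{i\ge1}\eta_i\,(\varphi_i-\varphi_0).
\]
By (c), $Y-X=\nabla\varphi(Z_s)$ almost surely. The functions $\varphi_i-\varphi_0$ have distributional Hessians bounded from below, and they and their gradients are bounded on the supports of the $\eta_i$. All these bounds are uniform in $s$. Since $\eta_i\ge0$, the product rule shows that the Hessian of $\varphi$ is bounded from below, uniformly in $s$.

So there is $h\in(0,\frac13)$, not depending on $s$, for which $\psi(x):=|x|^2/2+h\varphi(x)$ is convex. As $Z_{s+h}=\nabla\psi(Z_s)$, the function $t\mapsto F(Z_t)$ is convex on $[s,s+h]$ by \eqref{eq:dc}. Being finite, it is convex on $[0,\frac23]$. Interchanging $X$ and $Y$ gives convexity on $[\frac13,1]$, and hence on $[0,1]$.
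\end{proof}

Let $\sigma$ be a compactly supported absolutely continuous probability measure, and let $N$ be a natural number. Cut $\R^d$ by hyperplanes orthogonal to $e_1$ into $N$ slabs of equal $\sigma$-mass, numbered in increasing order. Cut each slab by hyperplanes orthogonal to $e_2$ into $N$ parts of equal mass, and continue through $e_d$. The parts obtained after $j$ rounds are the \emph{cells of level $j$}. The level-$d$ cell containing $x$ has an address $c_\sigma(x)\in\{1,\dots,N\}^d$.

\begin{lemma}\label{lem:approx}
Let $\sigma,\sigma'$ be absolutely continuous probability measures.
\begin{enumerate}[(i)]
\item Suppose that their supports are compact. If $\pi_N$ is any coupling of $\sigma$ and $\sigma'$ under which $c_\sigma(x)=c_{\sigma'}(y)$ almost surely, then $\pi_N\to\kappa(\sigma,\sigma')$ weakly as $N\to\infty$.
\item If absolutely continuous $\sigma_k,\sigma_k'$ converge to $\sigma,\sigma'$ in total variation, then $\kappa(\sigma_k,\sigma_k')\to\kappa(\sigma,\sigma')$ weakly.
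\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X\sim\sigma$, with $\sigma$ supported in $[-R,R]^d$. Within this cube, the level-$(j-1)$ cell of $X$ has mean side length at most $2R/N$ in each of the first $j-1$ directions. Therefore, for any bounded Borel $f$, the conditional expectation of $f(X_{<j})$ given this cell tends to $f(X_{<j})$ in $L^1$. Indeed, this is clear for continuous $f$ and follows in general by density.

Apply this to $f(X_{<j})=\Prob(X_j\le z\mid X_{<j})$ for rational $z$. The limiting distribution functions are continuous. Hence the distribution function of $X_j$ given the cell converges, uniformly in $z$ and in probability, to that of $X_j$ given $X_{<j}$. The value of the former at $z=X_j$ is within $1/N$ of the $j$th component of $c_\sigma(X)/N$. So $c_\sigma(X)/N\to V_\sigma(X)$ in probability, and the same holds for $\sigma'$.

Consequently, any limit in law $(X,Y,U)$ of the triples $(x,y,c_\sigma(x)/N)$ under $\pi_N$ satisfies $U=V_\sigma(X)=V_{\sigma'}(Y)$. This means that $(X,Y)\sim\kappa(\sigma,\sigma')$.

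(ii) The densities of the marginals of $\sigma_k$ on the first $j$ coordinates converge in $L^1$. Along a subsequence of any given subsequence, their sections at almost every $x_{<j}$ converge in $L^1(\R)$. Hence $V_{\sigma_k}\to V_\sigma$ in $\sigma$-probability, and so $(T_{\sigma_k}(U),U)\to(T_\sigma(U),U)$ in law. The same holds for $\sigma'$, and the conclusion follows as in (i).
\end{proof}

\begin{lemma}\label{lem:two}
Let $F\in\DD$, $R,r>0$, $\lambda\ge1$ and $a\in[0,1)$. Let $\sigma,\sigma'\in\BB$ be supported in $B_R$, and let $\beta\in\BB$ be supported in $\{|x|\ge R+r\}$. If $(X,Y)$ has the law
\[
(1-a)\,\kappa(\sigma,\sigma')+a\,(\id,\lambda\id)_\#\beta ,
\]
then $F((1-t)X+tY)\le(1-t)F(X)+tF(Y)$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Fix $N$. Couple the restrictions of $\sigma$ and $\sigma'$ to level-$d$ cells with the same address in a cyclically monotone way, and call the resulting coupling $\pi_N$. By Lemma~\ref{lem:approx}(i) and lower semicontinuity, it suffices to prove the inequality with $\pi_N$ in place of $\kappa(\sigma,\sigma')$. This replacement does not change the laws of $X$ and $Y$.

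Let $E_0:=\{|X|>R\}$. The rest of the probability space is partitioned into events $E_c$, according to the common address $c$ of $X$ and $Y$. Fix $\vp>0$.

We open gaps between the cells, one level at a time. Put $X^0:=X$ and, for $j=1,\dots,d$,
\[
X^j:=X^{j-1}+\vp_jc_je_j\ \text{ on }E_c,\qquad X^j:=X\ \text{ on }E_0 ,
\]
where $0<\vp_j<\min(\vp,r/2)/(Nd)$. On the event that $X$ lies in a given cell of level $j-1$, the map $X^{j-1}\mapsto X^j$ adds a nondecreasing step function of the $j$th coordinate to that coordinate. So it is the gradient of a convex function. Distinct cells of level $j-1$ have already been separated in an earlier coordinate, and they all remain in $B_{R+r/2}$. Thus Lemma~\ref{lem:sep}, with $\lambda=1$, applies to $(X^{j-1},X^j)$. A finite convex function on $[0,1]$ is upper semicontinuous at $0$. So, decreasing $\vp_j$ if necessary, we have $F(X^j)\le F(X^{j-1})+\vp/d$.

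In this way we obtain $\tilde X:=X^d$ with $|\tilde X-X|\le\vp$ and $F(\tilde X)\le F(X)+\vp$. Construct $\tilde Y$ from $Y$ likewise, with gaps $\vp_j'$.

Suppose that addresses $c$ and $c'$ first differ in position $j$, with $c_j<c_j'$. The $j$th coordinate of $\tilde X$ on $E_{c'}$ exceeds that on $E_c$ by at least $\vp_j$, and the same holds for $\tilde Y$ with $\vp_j'$. So the corresponding pieces of $(1-t)\tilde X+t\tilde Y$ are at distance at least $\min(\vp_j,\vp'_j)$ for all $t$. These pieces lie in $B_{R+r/2}$, whereas on $E_0$ the interpolation has norm at least $R+r$. Also, translations preserve cyclical monotonicity. Lemma~\ref{lem:sep} now gives
\[
F\big((1-t)\tilde X+t\tilde Y\big)\le(1-t)F(X)+tF(Y)+\vp .
\]
Let $\vp\downarrow0$ and use lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:knothe}]
Take $a=0$ in Lemma~\ref{lem:two}.
\end{proof}

The next lemma supplies the uniformity that is not assumed in Theorem~\ref{th:lemma}. It also removes the restriction to compact supports, in the one-sided form that we need. The symbol $\|\cdot\|_p$ denotes the norm of $L^p((0,1)^d;\R^d)$.

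\begin{lemma}\label{lem:baire}
Let $F_n\in\DD$ satisfy $\sup_nF_n(\mu)<\infty$ for each $\mu\in\BB$. Then there are $M\in\R$, $\delta>0$, $L<1$ and a measure $\tau\in\BB_L$, which is a convolution with a nondegenerate Gaussian law, such that the following holds for all $n$.
\begin{enumerate}[(i)]
\item $F_n\le M$ on $\OO:=\{\sigma\in\BB_1\colon W(\sigma,\tau)<2\delta\}$.
\item Put $S:=T_\tau$. For all $\mu\in\BB$, $t\in(0,1)$ and triangular maps $H$ with $\|H\|_p\le\delta$,
\begin{equation}\label{eq:star}
F_n\big((1-t)T_\mu(U)+t(S+H)(U)\big)\le(1-t)F_n(\mu)+tM .
\end{equation}
\item Let $G$ be a standard Gaussian vector in a nonzero coordinate subspace orthogonal to $e_1$, independent of $U$, and let $b>0$ satisfy $(\mathsf E|bG|^p)^{1/p}\le\delta$. For all $\mu\in\BB$ and $t\in(0,1)$,
\begin{equation}\label{eq:gauss}
F_n\big((1-t)T_\mu(U)+tS(U)+tbG\big)\le(1-t)F_n(\mu)+tM .
\end{equation}
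\end{enumerate}
The random vectors in \eqref{eq:star} and \eqref{eq:gauss} have laws in $\BB$. Parts (ii) and (iii) hold, with the same $M,\delta,\tau$, for every ordering of the coordinates.
\end{lemma}

\begin{proof}
(i) The complete metric space $\BB_1$ is covered by the closed sets $\{\sup_nF_n\le M\}$, $M=1,2,\dots$. By Baire's theorem, one of them has an interior point in $\BB_1$. Dilating this measure slightly and convolving it with a narrow Gaussian law, we obtain $\tau$.

(ii) All marginal densities of $\tau$ are positive and continuous. So $S_j$ is continuously differentiable in $u_j$, with a positive derivative, and $\prod_j\partial_jS_j\ge1/L$. By (T1) and (T2), the law $\tau'$ of $(S+H)(U)$ belongs to $\BB_L\cap\OO$, and $T_{\tau'}=S+H$ almost everywhere. By (T1) again, the random vector in \eqref{eq:star} has a density bounded by $Lt^{-d}$. The same is then true in \eqref{eq:gauss}.

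Let $R'$ be so large that $\sigma':=\tau'(\,\cdot\mid B_{R'})$ belongs to $\OO$; this is possible because $L<1$. Choose $\lambda\ge1$ with $\mu\in\BB_{\lambda^d}$. For large $R\ge R'$ and $r\in(0,1]$, put $\sigma_R:=\mu(\,\cdot\mid B_R)$, let $\mu^R$ be the restriction of $\mu$ to $\R^d\setminus B_R$, and let
\[
g_r(x):=\nabla\big(|x|^2/2+r(|x|-R)_+\big).
\]
The map $g_r$ fixes $B_R$, moves the rest of the space outward by $r$, and does not decrease distances. So $(g_r)_\#\mu\in\BB_{\lambda^d}$, and \eqref{eq:dc} gives $\limsup_{r\downarrow0}F_n((g_r)_\#\mu)\le F_n(\mu)$.

Apply Lemma~\ref{lem:two} to the coupling
\[
\mu(B_R)\,\kappa(\sigma_R,\sigma')+(g_r,\lambda g_r)_\#\mu^R .
\]
Its first marginal is $(g_r)_\#\mu$. Its second marginal is in $\BB_1$ and tends to $\sigma'$ in $\PP$ as $R\to\infty$, uniformly in $r$. So for large $R$ the second marginal is in $\OO$, and the value of $F_n$ at the interpolation is at most $(1-t)F_n((g_r)_\#\mu)+tM$.

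Now let $r\downarrow0$, then $R\to\infty$, and then $R'\to\infty$. By Lemma~\ref{lem:approx}(ii), the couplings converge weakly at each stage, and the final limit is $\kappa(\mu,\tau')$. Their marginals converge in $\PP$, and hence so do the interpolations. Lower semicontinuity yields \eqref{eq:star}.

(iii) Choose a Borel map $\zeta\colon[0,1)\to e_1^\perp$ that carries Lebesgue measure to the law of $G$, and put $H^k(u):=b\,\zeta(ku_1\bmod1)$. The first component of $H^k$ is zero and the others depend only on $u_1$. So $H^k$ is triangular, and $\|H^k\|_p\le\delta$.

For bounded continuous $f$, the periodic functions $u_1\mapsto f(\zeta(ku_1\bmod1))$ converge to $\mathsf Ef(G)$ in the weak$^*$ topology of $L^\infty$. Hence $(\Phi(U),H^k(U))\to(\Phi(U),bG)$ in law for every Borel map $\Phi$. Take $\Phi:=(1-t)T_\mu+tS$. The laws of $\Phi(U)+tH^k(U)$ then converge in $\PP$, and \eqref{eq:gauss} follows from \eqref{eq:star} by lower semicontinuity.

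Finally, the assumptions and part (i) are unaffected by a permutation of the coordinates.
\end{proof}

We come to the main step, in which a moving measure is replaced by a fixed one.

\begin{lemma}\label{lem:key}
Let $d\ge2$, let $F_n$ and $M$ be as in Lemma~\ref{lem:baire}, and let $\mu_n\to\mu$ in $\PP$. There is a constant $C$ such that for each $t\in(0,1)$ one can find $\nu\in\BB$ with $W(\nu,\mu)\le Ct$ and
\begin{equation}\label{eq:key}
F_n(\nu)-M\le(1-t)^4\big(F_n(\mu_n)-M\big)\quad\text{for infinitely many }n .
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and put $\mu_n^0:=\mu_n$. We construct measures $\mu_n^1,\dots,\mu_n^4\in\BB$, passing to subsequences when needed, such that $\mu_n^4$ does not depend on $n$ and
\begin{equation}\label{eq:step}
F_n(\mu_n^i)\le(1-t)F_n(\mu_n^{i-1})+tM\qquad(i=1,\dots,4).
\end{equation}
Each $\mu_n^i$ will be the law of $(1-t)X+tY$, where $X\sim\mu_n^{i-1}$ and $(\mathsf E|Y|^p)^{1/p}\le\|\tau\|+\delta$. So, with $C_0:=\max(\sup_n\|\mu_n\|,\|\tau\|+\delta)$, we shall have $\|\mu_n^i\|\le C_0$ and $W(\mu_n^i,\mu_n^{i-1})\le2C_0t$. The lemma will follow with $\nu:=\mu_n^4$ and $C:=8C_0$. In the first three steps the law of $Y$ does not depend on $n$, so that $|x|^p$ remains uniformly integrable.

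\medskip\noindent\emph{Step 1: bounded densities.} Take $Y\sim\tau$ and $X=\nabla\psi_n(Y)\sim\mu_n$ with $\psi_n$ convex. The law $\mu_n^1$ of $(1-t)X+tY$ is in $\BB$ by \eqref{eq:expand}, and \eqref{eq:step} holds by \eqref{eq:dc}.

\medskip\noindent\emph{Step 2: smoothing in $y:=(x_1,\dots,x_{d-1})$.} Apply Lemma~\ref{lem:baire}(iii) to $\mu_n^1$, with the coordinates in the order $x_d,x_1,\dots,x_{d-1}$ and with $G$ Gaussian in $y$. The resulting law $\mu_n^2$ satisfies \eqref{eq:step}. It is the convolution, in the variable $y$, of some probability measure $\alpha_n$ with a fixed Gaussian density $g$ on $\R^{d-1}$. The sequence $(\alpha_n)$ is tight, and we may assume that it converges weakly. This has two consequences.
\begin{enumerate}[(a)]
\item For $j<d$, the density of $(x_1,\dots,x_j)$ under $\mu_n^2$ is positive and continuous, and it converges locally uniformly to a positive continuous probability density.
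\item The conditional law of $x_d$ given $y$ is the normalization of the measure $\int g(y-y')\,\alpha_n(dy',\cdot\,)$. Evaluated at $y=y_n$, it converges weakly whenever $y_n$ converges.
\end{enumerate}
We shall use the following elementary fact twice. If positive continuous probability densities on $\R$ converge locally uniformly to a density of the same kind, then their quantile functions converge in $C^1_{\rm loc}(0,1)$.

Let $T_n:=T_{\mu_n^2}$, in the standard order of the coordinates, be defined everywhere by means of the conditional laws just described. By (a) and induction on $j$, the functions $T_{n,j}(u_{<j},\cdot\,)$ converge in $C^1_{\rm loc}(0,1)$ for each $j<d$ and each $u_{<j}$. By (b), the quantile functions $T_{n,d}(u_{<d},\cdot\,)$ then converge almost everywhere on $(0,1)$, for each $u_{<d}$.

\medskip\noindent\emph{Step 3: smoothing in $x_d$.} Apply Lemma~\ref{lem:baire}(iii) to $\mu_n^2$, in the standard order and with $G$ Gaussian in $x_d$. Let $\mu_n^3$ be the resulting law; it satisfies \eqref{eq:step}. By (T2), its Knothe--Rosenblatt map $R_n$ is as follows. For $j<d$,
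\[
R_{n,j}=(1-t)T_{n,j}+tS_j ,
\]
and $R_{n,d}(u_{<d},\cdot\,)$ is the quantile function of
\[
(1-t)T_{n,d}(u_{<d},U_d)+tS_d(u_{<d},U_d)+tbG_d .
\]
For fixed $u_{<d}$, the sum of the first two terms converges in law by Step~2. Adding the independent Gaussian term makes the densities converge locally uniformly to a positive continuous density. So there is a triangular map $R$ such that
\begin{equation}\label{eq:C1}
R_{n,j}(u_{<j},\cdot\,)\to R_j(u_{<j},\cdot\,)\ \text{ in }C^1_{\rm loc}(0,1),\quad\text{for all }j\le d\text{ and all }u_{<j}.
\end{equation}
Since the functions $|R_n|^p$ are uniformly integrable, we also have $\|R_n-R\|_p\to0$.

\medskip\noindent\emph{Step 4: a common expansion.} Define triangular maps $D_n$ by
\[
D_{n,j}(u):=\int_{1/2}^{u_j}\big|\partial_jR_{n,j}-\partial_jR_j\big|(u_{<j},s)\,ds .
\]
By \eqref{eq:C1}, $D_n\to0$ pointwise. By monotonicity in $u_j$,
\[
|D_{n,j}(u)|\le|R_{n,j}(u)|+|R_{n,j}(u_{<j},\tfrac12)|+|R_j(u)|+|R_j(u_{<j},\tfrac12)|
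\]
and
\[
|R_{n,j}(u_{<j},\tfrac12)|^p\le2\int_0^1|R_{n,j}(u_{<j},s)|^p\,ds ,
\]
and the latter bound also holds for $R$. Thus the functions $|D_n|^p$ are uniformly integrable, and $\|D_n\|_p\to0$. Pass to a subsequence along which
\[
\sum_n\|D_n\|_p\le t\delta/2\qquad\text{and}\qquad\sup_n\|R-R_n\|_p\le t\delta/2 .
\]
Put $D:=\sum_nD_n$, with the sum taken along this subsequence, and
\[
H_n:=\frac{1-t}t\,(R+D-R_n).
\]
For almost every $u_{<j}$, the series $D_j$ converges for almost all $u_j$, and hence, by monotonicity, for all $u_j$. For the remaining $u_{<j}$ set $H_{n,j}:=0$.

Both $R+D_n-R_n$ and $D-D_n$ have $j$th components nondecreasing in $u_j$. So $H_n$ is triangular, and $\|H_n\|_p\le\delta$. Let $\mu_n^4$ be the law of $(1-t)R_n(U)+t(S+H_n)(U)$. It is in $\BB$ and satisfies \eqref{eq:step}, by Lemma~\ref{lem:baire}(ii). Finally,
\[
(1-t)R_n+t(S+H_n)=(1-t)(R+D)+tS\quad\text{almost everywhere},
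\]
and the right-hand side does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lemma}]
The assumption of Lemma~\ref{lem:baire} is satisfied. Let $\mu_n\to\mu$ and suppose that $a:=\liminf_nF_n(\mu_n)<\infty$. Pass to a subsequence along which $F_n(\mu_n)\to a$. By Lemma~\ref{lem:key}, for each $t\in(0,1)$ there is $\nu_t\in\BB$ with $W(\nu_t,\mu)\le Ct$ and
\[
F(\nu_t)-M\le(1-t)^4(a-M).
\]
Since $F(\nu_t)$ is real, $a>-\infty$. Letting $t\downarrow0$, we get $\bar F(\mu)\le a$.

For the other half of $\Gamma$-convergence, note that $\BB$ is dense in $\PP$, and take $\nu_k\in\BB$ with $\nu_k\to\mu$ and $F(\nu_k)\to\bar F(\mu)$. If $k(n)\to\infty$ slowly enough, then $\limsup_nF_n(\nu_{k(n)})\le\bar F(\mu)$. The first paragraph, applied to this sequence, shows that $\bar F(\mu)>-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(III)$\implies$(II).\quad By Theorem~\ref{th:lemma}, it is enough to check that $\bar F=F$ when $F\in\DD$. Lower semicontinuity gives $F\le\bar F$. Conversely, join a measure in $\BB$ to a given $\mu$ by a curve $(\mu_t)$ as in \eqref{eq:dc}. Then $\mu_t\in\BB$ for $t<1$, and $\limsup_{t\uparrow1}F(\mu_t)\le F(\mu)$. So $\bar F\le F$.

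(II)$\implies$(I).\quad Let $F_n\to F$ pointwise, and let $\KK$ be compact and nonempty. Pointwise convergence gives $\limsup_n\inf_\KK F_n\le\inf_\KK F$. Each $F_n$ attains its minimum over $\KK$, and every subsequence of minimizers has a further subsequence converging in $\KK$. So (II) gives $\liminf_n\inf_\KK F_n\ge\inf_\KK F$.

(I)$\implies$(III).\quad Let $d=1$, so that $T_\mu$ is the quantile function, now defined for every $\mu\in\PP$. Take $M,\delta,\tau,\OO$ from Lemma~\ref{lem:baire}(i), applied to the constant sequence $F$. Put $a_n:=\frac12+\frac1{4n}$ and $h_n:=\frac1{8n}$, and let
\[
G_n(\mu):=\frac1{h_n}\int_{a_n-h_n}^{a_n}T_\mu(u)\,du-\frac1{h_n}\int_{a_n}^{a_n+h_n}T_\mu(u)\,du .
\]
The functional $G_n$ is continuous on $\PP$ and affine along the curves in \eqref{eq:dc}. Both averages tend to the right limit of $T_\mu$ at $\frac12$, so $G_n\to0$ pointwise.

Let $\mu_n$ have the quantile function $T_\tau+\delta\mathbf 1_{(a_n,1)}$. Then $\mu_n\in\OO$ and $G_n(\mu_n)\le-\delta$, and the sequence $(\mu_n)$ converges. Let $\KK$ consist of this sequence and its limit. Choose $A>0$ with $M-A\delta<\min_\KK F$. The functionals $F+AG_n\in\DD$ converge to $F$ pointwise, whereas $\inf_\KK(F+AG_n)\le M-A\delta$ for all $n$. So (I) fails.
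\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
Fix $\sigma\in\BB$. By Theorem~\ref{th:main}, there is $r>0$ such that, for all large $n$, we have $F_n(\sigma)\le F(\sigma)+1$, and $F_n\ge F(\sigma)-1$ on the closed ball of radius $r$ about $\sigma$. Given $\mu\in\PP$, the curve \eqref{eq:dc} from $\sigma$ to $\mu$ is in this ball at the time $s:=r/(r+\|\mu\|+\|\sigma\|)$. By convexity,
\[
F_n(\mu)\ge F(\sigma)-\frac2r\big(r+\|\mu\|+\|\sigma\|\big).
\]
Pointwise convergence gives $\limsup_n\inf(F_n+\Psi)\le\inf(F+\Psi)<\infty$. Since $q>p\ge1$, these bounds show that, for large $n$, the infima are finite and the measures $\mu_n$ in the statement have bounded moments of order $q$. So $(\mu_n)$ is relatively compact in $\PP$. If $\mu_n\to\mu$ along a subsequence, then Theorem~\ref{th:main} and the lower semicontinuity of $\Psi$ give $(F+\Psi)(\mu)\le\liminf(F_n+\Psi)(\mu_n)$ along it. Both assertions follow.
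\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
For $m\in(\frac12,1)$, put
\[
w(x):=(1+|x|)^2,\qquad I_m:=\int_{\R^2}w^{-m/(1-m)}\,dx,\qquad G_m(\mu):=-I_m^{\,m-1}\int_{\R^2}\rho^m\,dx ,
\]
where $\rho$ is the density of the absolutely continuous part of $\mu$. Here $I_m<\infty$, and $I_m\to\infty$ as $m\downarrow\frac12$. For these $m$, the functional $-\int\rho^m$ is real-valued, lower semicontinuous and geodesically convex on $\PP$; see \cite[Section~9.3]{ags}. So $G_m\in\DD$. H\"older's inequality, applied on $B_R$ and on its complement, gives
\[
|G_m(\mu)|\le\Big(\frac{\pi R^2}{I_m}\Big)^{1-m}+\Big(\int_{|x|>R}w\,d\mu\Big)^m .
\]
Hence $G_m\to0$ pointwise as $m\downarrow\frac12$.

Take $M,\delta,\tau,\OO$ from Lemma~\ref{lem:baire}(i), applied to the constant sequence $F$. The functions $\rho_m:=w^{-1/(1-m)}/I_m$ satisfy $\int w\rho_m=1$ and $\int\rho_m^m=I_m^{1-m}$. Both $\sup\rho_m$ and $v_m:=\int\rho_m$ tend to $0$ as $m\downarrow\frac12$. For $r\in(0,1]$, put
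\[
\mu_{m,r}:=(1-rv_m)\,\tau+r\rho_m\,dx .
\]
Since $|x-y|^2\le w(x)w(y)$, we have $W(\mu_{m,r},\tau)^2\le r\int w\,d\tau$. So there is $r_0\in(0,1]$ such that, for all $r\le r_0$ and all $m$ close enough to $\frac12$, we have $\mu_{m,r}\in\OO$. For such $r,m$ and any $A>0$,
\begin{equation}\label{eq:plane}
(F+AG_m)(\mu_{m,r})\le M-Ar^m\le M-Ar .
\end{equation}

(i) If $\inf F=-\infty$, stability is immediate from pointwise convergence. Otherwise, fix $A$ with $M-Ar_0<\inf F$ and let $m_n\downarrow\frac12$. Then $F+AG_{m_n}\to F$ pointwise, and \eqref{eq:plane} shows that the infima do not converge to $\inf F$.

(ii) Let $\iota=(E,k)$ range over the pairs consisting of a finite set $E\subset\PP$ and a natural number $k$, directed in the obvious way. Choose $m$ so close to $\frac12$ that \eqref{eq:plane} applies and $k^2|G_m|\le1/k$ on $E$. Put $F_\iota:=F+k^2G_m$ and $\mu_\iota:=\mu_{m,r_0/k}$. Then $F_\iota\to F$ pointwise and $\mu_\iota\to\tau$, whereas $F_\iota(\mu_\iota)\le M-r_0k\to-\infty$.
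\end{proof}

\end{document}
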